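# Learning Individualized Treatment Rules for Latent Outcomes When Side Effects Distort a Few Symptom Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individualized treatment rules (ITRs) for latent mental states can be learned by calibrating a restricted Boltzmann machine (RBM) at baseline and transforming the later symptoms into an unbiased proxy outcome. This requires that treatment act on the symptoms only through the latent states. We allow treatment also to act directly on up to $r$ items, which are unknown and may differ between patients. Given the calibrated RBM, we ask how many items are needed to identify the optimal ITR for $K$ binary domains. If each item measures one domain and the outcome depends on every domain, $(2r+1)K$ items are necessary. Items that load on several domains can instead serve as parity checks. For $J$ binary items and $r=1$ we obtain the exact threshold for almost all parameter values: every latent outcome admits a valid proxy if the Hamming inequality $2^{J-K}\ge J+1$ holds, and otherwise the optimal ITR is unidentified for every nonconstant outcome. For binary items and fixed $r$, the corresponding threshold is $K+r\log_2K+O(1)$. We also obtain a rank threshold for ordinal items and a regret bound. For the sum of the latent states and fixed $r$, we construct instruments with $K+o(K)$ items whose proxy has a closed form and a range polynomial in $K$.

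**Key words:** Personalized medicine; Restricted Boltzmann machine; Measurement invariance; Error-correcting codes; Identifiability

## 1 INTRODUCTION

Rating scales for depression record mood together with sleep, appetite and sexual function. Antidepressants can affect the last three directly, and such side effects can alter efficacy estimates based on the Hamilton scale (Hieronymus et al., 2021). One patient may develop insomnia and another may lose appetite, so the distorted items need not be the same throughout a trial. Deleting a fixed list of items would remove the problem only if the list contained every item that is ever affected.

Chen, Zeng and Wang (2021) proposed learning individualized treatment rules (ITRs) for the latent states behind such a scale. They fit a restricted Boltzmann machine (RBM) with $K$ binary domains at baseline and form the matrix $\Sigma$ of response probabilities given the latent state. A left inverse of $\Sigma$ then turns the post-treatment responses into an unbiased proxy for the latent outcome. Their argument assumes that $\Sigma$ is unchanged by treatment, which excludes side effects. They also observe that the left inverse is not unique, and they select one for convenience. This raises the question of whether the unused freedom can make the proxy immune to side effects, and how many items that would take.

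The closest work concerns multiple robustness for hidden variables. Following Zhou and Tchetgen Tchetgen (2024), Guo et al. (2026) constructed a function of three measurements that stays unbiased for a hidden outcome after conditioning on any one of them. Their construction requires each measurement to be complete for the outcome. With $2^K$ latent states and measurements assembled from binary items, this takes at least $3K$ items, although it then protects against the failure of an entire block. Egami and Shin (2026) gave orthogonal bridge functions for more than three measurements. Yu, Shi and Tchetgen Tchetgen (2025) allowed an unknown set of invalid proxies of a confounder, common to all subjects. To our knowledge, the number of items needed for several latent domains has not been determined.

In this paper, we show that the answer is governed by error-correcting codes. For binary items, fixed $r$ and almost all parameter values, protection against $r$ affected items costs about $r\log_2K$ items beyond the $K$ needed without side effects. Repeating single-domain items costs $2rK$. For binary items and $r=1$, the threshold is exactly the bound of Hamming (1950), and below it no nonconstant latent outcome can be recovered.

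A logistic item cannot compute a parity, so the connection to linear codes is indirect. The relevant determinants are rational functions of the exponentiated loadings, and we evaluate them at the inadmissible values $\pm1$. There the $2^K$ latent states become the words of a linear code. Proving a generic rank statement at one convenient point is standard (Allman, Matias and Rhodes, 2009). Codes were used by Cueto, Morton and Sturmfels (2010) to study the dimension of the RBM, a problem completed by Montúfar and Morton (2017). That argument assigns a Hamming ball to each hidden unit, whereas our problem needs one for each of the $2^K$ hidden states.

Section 2 defines the side-effect model and the proxies. Section 3 states the thresholds and the regret bound. Examples are given in Section 4, limitations in Section 5, and proofs in the Appendices.

## 2 METHOD

### 2.1 Latent outcomes with item-level side effects

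Let item $j\in\{1,\dots,J\}$ take values in $\{0,\dots,l_j\}$, where $l_j\ge1$, and let $N=\prod_j(l_j+1)$ be the number of response patterns. Under the RBM of Chen et al. (2021), the baseline items $Y_0$ are independent given the latent state $z\in\{0,1\}^K$, with distributions
$$
P_j(m\mid z)=\frac{\exp(\alpha_{jm}+m\sum_k\omega_{jk}z_k)}{\sum_{p=0}^{l_j}\exp(\alpha_{jp}+p\sum_k\omega_{jk}z_k)},\qquad \alpha_{j0}=0. \tag{1}
$$
An item is *pure* if exactly one of its loadings $\omega_{jk}$ is nonzero. We regard $\theta=(\alpha,\Omega)$ as calibrated at baseline, and we account for calibration error in Theorem 5.

Let $X$ denote the other baseline covariates. Let $Z_1^{(a)}$ and $Y_1^{(a)}$ be the potential latent state and responses under treatment $a\in\{-1,1\}$. For a known function $g$, such as $g(z)=\sum_kz_k$, the value of a rule $d(X,Y_0)$ is
$$
\mathcal V(d)=E\big[g\big(Z_1^{(d(X,Y_0))}\big)\big].
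$$
Rules based on $X$ and the posterior mean of the baseline state are included. We replace measurement invariance by the following condition.

**(C.$r$)** For each $a$ there is an unobserved random set $S^{(a)}$ of at most $r$ items with the following property. Given $X$, $Y_0$, $Z_1^{(a)}$, $S^{(a)}$ and the responses in $S^{(a)}$, the remaining responses are independent with distributions $P_j(\cdot\mid Z_1^{(a)})$.

The affected set and its responses may depend arbitrarily on the treatment, the baseline data and the latent state. Every item may be affected in some patients. The case $r=0$ is measurement invariance.

### 2.2 Robust proxies

For $|S|\le r$ and a vector $v$ of responses on $S$, define
$$
Q_{z,S,v}=\bigotimes_{j\in S}\delta_{v_j}\otimes\bigotimes_{j\notin S}P_j(\cdot\mid z),
$$
where $\delta$ denotes a point mass. We call a function $h$ of the responses an *$r$-robust proxy* for $g$ if
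$$
\langle h,Q_{z,S,v}\rangle:=\sum_yh(y)Q_{z,S,v}(y)=g(z)\quad\text{for all }z,\ |S|\le r,\ v. \tag{2}
$$
For three measurements and $r=1$, this is the requirement in Assumption 10 of Guo et al. (2026). The existence of such a proxy is equivalent to identification.

**Proposition 1.** *Fix $\theta$ and $g$. If $h$ is an $r$-robust proxy, then (C.$r$) implies*
$$
E[h(Y_1^{(a)})\mid X,Y_0]=E[g(Z_1^{(a)})\mid X,Y_0],
$$
*so a randomized trial identifies the optimal ITR. If no such proxy exists, there are two trials satisfying (C.$r$), with the same $\theta$ and the same observed distribution, such that treatment $1$ is strictly better at every baseline value in one and strictly worse in the other.*

Let $\Sigma_r$ be the matrix whose columns are the $Q_{z,S,v}$ with all $v_j\ne0$. It has $N$ rows and $2^KD_r$ columns, where
$$
D_r=\sum_{|S|\le r}\prod_{j\in S}l_j .
$$
Since $P_j(0\mid z)\neq0$, the vector $\delta_0$ is an affine combination of $P_j(\cdot\mid z),\delta_1,\dots,\delta_{l_j}$. Hence (2) is equivalent to $\Sigma_r^Th=G_r$, where $G_r$ repeats each $g(z)$ a total of $D_r$ times. If $\Sigma_r$ has full column rank, every $g$ has the robust proxy
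$$
h=\Sigma_r(\Sigma_r^T\Sigma_r)^{-1}G_r. \tag{3}
$$
For $r=0$ this is the proxy of Chen et al. (2021). For $r\ge1$ it corresponds to another left inverse of the same matrix $\Sigma=\Sigma_0$.

**Remark 1.** Write $z^k$ for $z$ with its $k$th coordinate flipped. If $g(z)\ne g(z^k)$, a robust proxy requires at least $2r+1$ items that load on domain $k$. Otherwise those items split into sets $S$ and $S'$ of size at most $r$. The product distribution that follows $z^k$ on $S$ and $z$ elsewhere also follows $z^k$ outside $S'$, so (2) gives $h$ both means $g(z)$ and $g(z^k)$. Thus an instrument of pure items needs $J\ge(2r+1)K$ when $g$ depends on every domain.

### 2.3 Details of the algorithm

Given an estimate $\widehat\theta$, we compute a solution $\widehat h$ of (2) under $\widehat\theta$. With trial data $(X_i,Y_{0i},A_i,Y_{1i})$ and randomization probability $\pi$, we choose a rule from a class $\mathcal D$ by
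$$
\widehat d\in\arg\max_{d\in\mathcal D}\ \frac1n\sum_{i=1}^n\frac{I\{A_i=d(X_i,Y_{0i})\}}{\pi(A_i,Y_{0i},X_i)}\,\widehat h(Y_{1i}). \tag{4}
$$

The matrix in (3) is exponentially large, but suitable instruments avoid it. Suppose that item $k$ is pure for domain $k$, for $k=1,\dots,K$. Let $\mathcal N_k$ be the set of the other items with a nonzero loading on domain $k$. Let $\mu_j(z)$ be the mean of item $j$, which is strictly increasing in $\sum_k\omega_{jk}z_k$. For $x\in\{0,1\}^K$ and $j\in\mathcal N_k$, set
$$
\widehat z_k=\frac{y_k-\mu_k(\mathbf 0)}{\mu_k(\mathbf 1)-\mu_k(\mathbf 0)},\qquad
w_x=\prod_k\widehat z_k^{\,x_k}(1-\widehat z_k)^{1-x_k},\qquad
\xi_{jk}(x)=\frac{y_j-\mu_j(x)}{\mu_j(x^k)-\mu_j(x)}.
$$
Let $\mathrm{Maj}$ be the multi-affine polynomial that agrees with the majority function on binary inputs. For $g(z)=\sum_kz_k$ and odd $|\mathcal N_k|$, we use
$$
h(y)=\sum_xw_x\sum_{k=1}^K\Big[x_k+(1-2x_k)\,\mathrm{Maj}\{\xi_{jk}(x):j\in\mathcal N_k\}\Big]. \tag{5}
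$$
The pure items propose a state $x$, and the other items vote on whether each coordinate should be flipped. This adapts majority-logic decoding (Massey, 1963) to conditional means.

## 3 THEORETICAL RESULTS

Throughout, "almost all $\theta$" means all $\theta$ outside a closed set of Lebesgue measure zero. Such statements therefore also hold for almost all $\theta$ with positive loadings. We begin with one affected item per patient.

**Theorem 1.** *Suppose the items are binary and $r=1$. For almost all $\theta$, the following hold.*

*(a) If $2^{J-K}\ge J+1$, then $\Sigma_1$ has full column rank, and every $g$ has a $1$-robust proxy.*

*(b) If $2^{J-K}<J+1$, then no nonconstant $g$ has a $1$-robust proxy.*

Counting columns shows that $\Sigma_1$ is rank deficient in case (b). That alone would not exclude a proxy, because the equations (2) could be dependent and still consistent. Part (b) rules out every nonconstant outcome, even the state of a single domain. By Proposition 1, the conclusion applies to any method of learning the ITR.

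**Theorem 2.** *Let $r\ge1$.*

*(a) Let the items have any numbers of categories. Suppose $B\in\{0,1\}^{J\times K}$ is such that $Bz\bmod2$ has at least $2r+1$ nonzero entries for every nonzero $z\in\{0,1\}^K$. Then $\Sigma_r$ has full column rank for almost all $\theta$. This remains true, for almost all values of the free parameters, if any of the loadings with $B_{jk}=0$ are fixed at zero. Such a $B$ exists whenever*
$$
J-K\ge r\lceil\log_2(J+1)\rceil .
$$

*(b) Suppose the items are binary, $r\ge2$, and*
$$
J-K\le r\lfloor\log_2(J/r+1)\rfloor .
$$
*Then, for almost all $\theta$, no nonconstant $g$ has an $r$-robust proxy.*

For binary items and fixed $r$, the passage from no identified outcome to all outcomes therefore occurs, for almost all $\theta$, at
$$
J=K+r\log_2K+O(1).
$$
Part (a) is also a design criterion: it suffices that the permitted loadings include the nonzero entries of a generator matrix for a code correcting $r$ errors.

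The next result shows that, for the rank of $\Sigma_r$, an ordinal item is worth $\log_2(l_j+1)$ binary items. The fractional part counts, which is relevant to scales with three or five categories.

**Theorem 3.** *Fix $r\ge1$, $L\ge1$ and $\varepsilon>0$, and suppose $l_j\le L$ for all $j$. If $J\ge J_0(r,L,\varepsilon)$ and*
$$
\sum_j\log_2(l_j+1)\ge K+(r+\varepsilon)\log_2J,
$$
*then $\Sigma_r$ has full column rank for almost all $\theta$. If $\sum_j\log_2(l_j+1)<K+\log_2\binom Jr$, it has full column rank for no $\theta$.*

For the instruments of Section 2.3, there are no exceptional parameter values.

**Theorem 4.** *Suppose each domain has a pure item, with the sets $\mathcal N_k$ defined as in Section 2.3.*

*(a) If the $\mathcal N_k$ are distinct and each has at least two elements, every $g$ has a $1$-robust proxy. Such sets exist exactly when $2^{J-K}\ge J+1$.*

*(b) Let $r,\lambda\ge1$ be integers. If $|\mathcal N_k|=2\lambda r+1$ and $|\mathcal N_k\cap\mathcal N_{k'}|\le\lambda$ for $k\ne k'$, then (5) is an $r$-robust proxy for $\sum_kz_k$.*

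*(c) For fixed $r$ and $\lambda$, there are binary instruments as in (b) with $J=K+O(K^{1/(\lambda+1)})$ and $\|h\|_\infty=O(K^{2\lambda r+2})$, for which $h(y)$ can be evaluated in $O(K^2)$ arithmetic operations. Their pure items may have any fixed common intercept and nonzero loading.*

Finally, we bound the value lost by the estimated ITR.

**Theorem 5.** *Suppose (C.$t$) holds for some $0\le t\le r$. Moreover, assume*

*(A1) the $n$ patients are independent and identically distributed, $Y_1=Y_1^{(A)}$, and $A$ is randomized given $(X,Y_0)$ with known probabilities at least $\pi_0>0$;*

*(A2) $\widehat\theta$ is independent of the trial, $\widehat h$ is an $r$-robust proxy for $g$ computed from $\widehat\theta$, and $\Delta:=J\max_{j,z}\|\widehat P_j(\cdot\mid z)-P_j(\cdot\mid z)\|_1\le1$;*

*(A3) $\mathcal D$, which may depend on $\widehat\theta$, is countable and has VC dimension at most $V$, where $V\ge1$.*

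*Then, for a universal constant $C$,*
$$
E\Big[\sup_{d\in\mathcal D}\mathcal V(d)-\mathcal V(\widehat d)\,\Big|\,\widehat\theta\Big]\le\|\widehat h\|_\infty\Big\{\frac C{\pi_0}\sqrt{\frac Vn}+4\Delta^{\,r-t+1}\Big\}.
$$

The size of the side effects does not enter this bound. Any protection not spent on side effects reduces the effect of calibration error, which appears to the power $r-t+1$. In the bound of Chen et al. (2021), it appears to the first power. With known $\theta$ and fixed $r$ and $\lambda$, Theorems 4(c) and 5 give a sample size polynomial in $K$ and $V$ from $K+o(K)$ items.

## 4 EXAMPLES

Table 1 compares instruments with and without cross-loadings. The entries for $r=2$ and $r=3$ follow from Theorem 2(a), using the BCH code of length 15 and the Golay code of length 23 (MacWilliams and Sloane, 1977).

**Table 1:** Numbers of binary items for identifying the ITR that maximizes $\sum_kz_k$.

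| $r$ | $K$ | Pure items (necessary) | Cross-loadings, almost all $\theta$ |
|---|---|---|---|
| 1 | 3 | 9 | 6 (necessary and sufficient) |
| 1 | 4 | 12 | 7 (necessary and sufficient) |
| 1 | 11 | 33 | 15 (necessary and sufficient) |
| 2 | 7 | 35 | 15 (sufficient) |
| 3 | 12 | 84 | 23 (sufficient) |

The first row is attained by three pure items and one item for each pair of domains. For any nonzero loadings, the proof of Theorem 4(a) gives the proxy
$$
h(y)=\sum_{x\in\{0,1\}^3}w_x\sum_{k=1}^3\Big[x_k+(1-2x_k)\prod_{j\in\mathcal N_k}\xi_{jk}(x)\Big].
$$

The depression analysis of Chen et al. (2021) has three domains and at least 13 items. List the seven nonzero vectors of $\{0,1\}^3$ twice as the rows of $B$, and delete one row. Then $Bz\bmod 2$ has weight at least 7 for every $z\ne0$. For almost all $\theta$, an instrument of this size therefore tolerates three affected items per patient, whereas 13 pure items tolerate at most one. We have not evaluated the rank or the size of the proxy at their fitted parameters.

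## 5 DISCUSSION

Scale construction usually favors items that measure a single domain. When treatment can distort a few unknown items, cross-loadings have a distinct use, because one item can check several domains at once.

The thresholds concern identification with a calibrated RBM. They do not establish that the RBM can be calibrated, and they do not guarantee a small variance. For example, suppose $J<(2r+1)K$ and the parameters approach those of an instrument of pure items. Every robust proxy for $\sum_kz_k$ must then become unbounded, since a bounded subsequence would have a limit contradicting Remark 1. Theorem 4(c) controls the range for particular instruments, and the best trade-off between length and variance remains open.

Condition (C.$r$) does not let the affected set be chosen after seeing the noise in the other items. If one item could be altered after all responses were seen, an exactly unbiased proxy would have to agree on neighboring patterns and would be constant. We also do not know whether exceptional parameter values can make every outcome identifiable below the Hamming bound, or what the exact threshold is for $r\ge2$.

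## A Appendix: Proof of Proposition 1

Under (C.$r$), the distribution of $Y_1^{(a)}$ given the baseline data, the latent state, the affected set and its responses is some $Q_{z,S,v}$. The first statement follows by iterated expectation.

If (2) has no solution, there are real numbers $\nu(z,S,v)$ with
$$
\sum\nu(z,S,v)\,Q_{z,S,v}=0,\qquad\sum\nu(z,S,v)\,g(z)>0.
$$
Taking total masses gives $\sum\nu=0$. After rescaling, the positive and negative parts $\nu_+$ and $\nu_-$ are therefore probability distributions.

In the first trial, draw $(z,S,v)$ independently of the baseline data, from $\nu_+$ under treatment $1$ and from $\nu_-$ under treatment $-1$. Then draw the responses from $Q_{z,S,v}$. In the second trial, exchange $\nu_+$ and $\nu_-$. All four response distributions coincide, and the two latent treatment effects are nonzero with opposite signs. ∎

## B Appendix: Proofs of Theorems 1 and 2

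Put $c_{jm}=e^{\alpha_{jm}}$ and $b_{jk}=e^{\omega_{jk}}$. By (1), each $Q_{z,S,v}$ is a rational function of $(c,b)$.

Suppose a matrix of such functions has rank at least $R$ at one complex point where its denominators are nonzero. Then some $R\times R$ minor is a nonzero rational function, so the rank is at least $R$ for almost all $\theta$. The same reasoning applies when some $b_{jk}$ are fixed at one. For each rank claim it is thus enough to exhibit one point, and its entries need not be positive.

### B.1 Existence

Take $c_{jm}=2^{-m}$ and $b_{jk}=(-1)^{B_{jk}}$. Let $e_j^0$ and $e_j^1$ be the vectors $(2^{-m})_m$ and $((-2)^{-m})_m$, each divided by its nonzero sum. With $x=Bz\bmod2$, we have $P_j(\cdot\mid z)=e_j^{x_j}$.

The two vectors are linearly independent. Extend them to a basis $e_j^0,\dots,e_j^{l_j}$, and write $e^{x'}=\bigotimes_je_j^{x'_j}$.

Since $P_j(0\mid z)\ne0$, the $D_r$ columns of $\Sigma_r$ belonging to $z$ form a basis of
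$$
U_z=\mathrm{span}\{Q_{z,S,v}:|S|\le r,\ v\text{ arbitrary}\}.
$$
This space is spanned by the $e^{x'}$ for which $x'$ differs from $x$ in at most $r$ positions. By the assumption on $B$, these Hamming balls are disjoint for different $z$. The sum of the $U_z$ is therefore direct, and $\Sigma_r$ has full column rank.

The existence of $B$ is the BCH construction. Let $m=\lceil\log_2(J+1)\rceil$, and choose distinct nonzero $\gamma_1,\dots,\gamma_J\in\mathbb F_{2^m}$. The binary vectors $x$ satisfying
$$
\sum_jx_j\gamma_j^i=0,\qquad i=1,3,\dots,2r-1,
$$
form a space of dimension at least $J-rm\ge K$. Squaring gives these equations for all $1\le i\le2r$. By the Vandermonde determinant, every nonzero solution has weight at least $2r+1$. Take $K$ independent solutions as the columns of $B$.

This proves Theorem 2(a), and the case $r=1$ is Theorem 1(a).

### B.2 A reduction for nonexistence

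Let the items be binary, and put $p(z)=(P_j(1\mid z))_j$. Identify $h$ with its multi-affine extension $H$ to $\mathbb R^J$. Say that $H$ is *$r$-flat* at $p$ if changing any $r$ or fewer coordinates of $p$ leaves $H(p)$ unchanged. Then (2) says that $H$ is $r$-flat at every $p(z)$, with value $g(z)$. Multi-affinity and flatness are preserved by an invertible affine change of each coordinate.

Call a real point $(c,b)$ *rigid* if only constants are $r$-flat at all the $p(z)$. Equivalently, the differences $Q_{z,S,v}-Q_{z,\emptyset}$ span the vectors of total mass zero, so they have the largest possible rank $2^J-1$. Call $(J,K)$ rigid if it has a rigid point. In that case almost every $\theta$ is rigid, and only constant $g$ have robust proxies.

**Lemma 1.** *If $(J,K)$ is rigid, so are $(J,K+1)$ and $(J+1,K+1)$.*

*Proof.* For the first claim, add a domain with zero loadings.

For the second, add a domain and one pure item for it. Rescale the new coordinate $u$ so that it equals $z_{K+1}$ at $p(z)$, and write $H=(1-u)H_0+uH_1$. If $H$ is $r$-flat at all the new points, then $H_0$ and $H_1$ are $r$-flat at all the old points, so both are constant. Flatness in $u$ makes the two constants equal. ∎

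For $m\ge0$, let $\mathcal C_m$ be the binary Hamming code of length $n_0=2^m-1$ and dimension $n_0-m$. For $m\le1$ it is the zero code. Every binary word $y$ is within distance one of exactly one codeword, which we denote by $\mathrm{dec}(y)$.

In particular, any two positions lie in the support of a codeword of weight three. These words generate $\mathcal C_m$, because adding a suitable one to a nonzero codeword lowers its weight.

### B.3 Proof of Theorem 2(b)

Let $m=\lfloor\log_2(J/r+1)\rfloor$. Use the point of Section B.1, with $B$ generating the direct sum of $r$ copies of $\mathcal C_m$. After rescaling each coordinate, the $p(z)$ are the words of this code.

An $H$ that is $r$-flat at these words is constant on the Hamming ball of radius $r$ about each one, and these balls cover the cube. Since $r\ge2$, the balls about two codewords at distance three intersect. The code is generated by words of weight three, so $H$ is constant on the cube and hence everywhere.

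Thus $(rn_0,\,rn_0-rm)$ is rigid. Since $J\ge rn_0$ and $K\ge J-rm$, Lemma 1 completes the proof. ∎

### B.4 Proof of Theorem 1(b)

When $r=1$, the balls about Hamming codewords are disjoint and the preceding argument fails. We connect them through a second, slightly displaced copy of the code.

It suffices to prove that $(2^m,2^m-m)$ is rigid for every $m\ge0$. Indeed, if $J\ge K$, take $m=J-K$, note that $J\ge2^m$, and apply Lemma 1. If $J<K$, start from $m=0$.

**The parameter point.** Let the last item be pure for domain $K$. For the first $n_0$ items, take $c_{j1}=1/2$ and
$$
b_{jk}=(-1)^{B_{jk}}\quad(k<K),\qquad b_{jK}=1-\epsilon,
$$
where $B$ generates $\mathcal C_m$ and $\epsilon>0$ is small. Rescale these coordinates by $p\mapsto(1-3p)/4$.

The states with $z_K=0$ then give the codewords $x$. Those with $z_K=1$ give points $x^\eta$, obtained from $x$ by replacing $0$ with $\eta_0$ and $1$ with $1-\eta_1$, where
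$$
\eta_0=\frac{\epsilon}{2(3-\epsilon)},\qquad\eta_1=\frac{3\epsilon}{2(1+\epsilon)}.
$$

**A fixed-point equation.** Suppose $H$ is $1$-flat at all the $p(z)$. Write $H=(1-u)H_0+uH_1$ in the rescaled last coordinate. Then $H_0$ is $1$-flat at every $x$, and $H_1$ is $1$-flat at every $x^\eta$. Flatness in $u$ gives $H_0=H_1$ at both sets of points.

Put $f_0(x)=H_0(x)$ and $f_1(x)=H_1(x^\eta)$. For a function $f$ on $\mathcal C_m$, define
$$
(T_\eta f)(x)=\sum_{E\subseteq\{1,\dots,n_0\}}\ \prod_{j\in E}\eta_{x_j}\prod_{j\notin E}(1-\eta_{x_j})\ f\{\mathrm{dec}(x+1_E)\},
$$
where addition is modulo two. Flatness gives $H_0(y)=f_0\{\mathrm{dec}(y)\}$ at every binary $y$. Multi-affine interpolation then yields
$$
f_1(x)=H_0(x^\eta)=(T_\eta f_0)(x).
$$

Now rescale the coordinates so that the $x^\eta$ become the codewords. The original codewords become $x^{\eta'}$, with $\eta'=-\eta/(1-\eta_0-\eta_1)$. The same argument applied to $H_1$ gives $f_0=T_{\eta'}f_1$. Therefore
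$$
(T_{\eta'}T_\eta-I)f_0=0. \tag{B.1}
$$

**Its solutions.** The weights in $T_\eta$ sum to one, and sets with $|E|\le1$ decode to $x$. Hence $T_\eta=I+\Lambda_\eta+O(\|\eta\|^3)$, where
$$
(\Lambda_\eta f)(x)=\sum_{i<j}\eta_{x_i}\eta_{x_j}\big[f\{\mathrm{dec}(x+1_{\{i,j\}})\}-f(x)\big].
$$
Because $\Lambda_\eta$ is quadratic in $\eta$, the two displacements contribute with the same sign:
$$
\epsilon^{-2}(T_{\eta'}T_\eta-I)\longrightarrow2\Lambda_{(1/6,\,3/2)}\qquad(\epsilon\to0).
$$
The limit is a Markov generator with a positive rate from $x$ to $x+w$ for every codeword $w$ of weight three. These words generate the code, so the generator is irreducible and has rank $|\mathcal C_m|-1$.

For small $\epsilon$, the matrix in (B.1) has at least this rank. It annihilates constants, so $f_0$ is constant. Then $f_1$ is the same constant, and so are $H_0$, $H_1$ and $H$. ∎

## C Appendix: Proof of Theorem 3

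The second statement follows from $D_r\ge\binom Jr$.

For the first, removing domains selects a subset of the columns. We may therefore take $K$ as large as the hypothesis permits, so that
$$
J^{r+\varepsilon}\le N/2^K<2J^{r+\varepsilon}.
$$
Choose a prime $M$ between $2^{K+1}$ and $2^{K+2}$. Put $\nu=N/M$ and $D=D_r$. Then $\nu\asymp J^{r+\varepsilon}$ and $D/\nu=O(J^{-\varepsilon})$, and $M\to\infty$ as $J\to\infty$. Constants below depend only on $r$, $L$ and $\varepsilon$.

**Reduction to fibers.** Let $\mathcal F$ be the real span of the functions that depend on at most $r$ items. It has dimension $D$. For real $\theta$, the space $U_z$ is the pointwise product of $\mathcal F$ with $Q_{z,\emptyset}$. After positive row and column scalings, full column rank is equivalent to linear independence of the spaces $\chi_z\mathcal F$, where
$$
\chi_z(y)=\prod_{j,k}b_{jk}^{y_jz_k}.
$$
As in Appendix B, it suffices to verify this over $\mathbb C$ at one point $b$.

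Let $\zeta=e^{2\pi i/M}$. For $\tau\in\mathbb F_M^J$, take $b_{jk}=\zeta^{2^{k-1}\tau_j}$. On the fiber
$$
F_s=\{y:\tau\cdot y\equiv s\pmod M\},
$$
the function $\chi_z$ equals $\zeta^{s\,\iota(z)}$, where $\iota(z)=\sum_k2^{k-1}z_k$. Call $F_s$ *good* if no nonzero member of $\mathcal F$ vanishes on it.

Suppose $\sum_z\chi_zf_z=0$, with each $f_z$ in the complex span of $\mathcal F$. For every good fiber, $\sum_z\zeta^{s\,\iota(z)}f_z$ is then the zero function. If $2^K$ fibers are good, the Vandermonde determinant forces every $f_z$ to vanish. Since $M>2^{K+1}$, it remains to show that $F_s$ is good with probability tending to one when $(\tau,s)$ is uniform.

Let $\phi(y)\in\mathbb R^D$ list an orthonormal basis of $\mathcal F$ under the uniform distribution. Permutations of the categories preserve $\mathcal F$ and act transitively on response patterns, so $\|\phi(y)\|^2=D$ for all $y$. Put
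$$
\Gamma=\nu^{-1}\sum_yI(y\in F_s)\,\phi(y)\phi(y)^T,
$$
and fix an integer $q>2r/\varepsilon$. If $F_s$ is not good, then $\Gamma$ is singular and $\mathrm{tr}(\Gamma-I)^{2q}\ge1$. We show that the expectation of this nonnegative trace tends to zero.

**Independent selection.** Define $\Gamma'$ in the same way, using independent Bernoulli$(1/M)$ indicators. We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $D\times D$ matrices $R_y$ with $\|R_y\|\le R$ and $\|\sum_yER_y^2\|\le\sigma^2$, it gives
$$
P\Big(\Big\|\sum_yR_y\Big\|\ge u\Big)\le2D\exp\Big\{-\frac{u^2/2}{\sigma^2+Ru/3}\Big\}.
$$
It applies to $\Gamma'-I$ with $R=\sigma^2=D/\nu$. Integrating the tail above $u=J^{-\varepsilon/4}$, we obtain
$$
E\,\mathrm{tr}(\Gamma'-I)^{2q}=O(J^{r-q\varepsilon/2})=o(1).
$$

**Comparison of moments.** For $i\le2q$, expand $E\,\mathrm{tr}\,\Gamma^i-E\,\mathrm{tr}\,(\Gamma')^i$ over $i$-tuples of response patterns. Let $\rho$ be the maximal number of affinely independent points in a tuple. For large $J$, this number is the same over $\mathbb F_M$ and over $\mathbb Q$, because $M$ exceeds the absolute values of all relevant minors.

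A tuple lies in $F_s$ with probability $M^{-\rho}$. If it has exactly $\rho$ distinct points, its two contributions cancel. Otherwise their difference is at most $(D/\nu)^iM^{-\rho}\le M^{-\rho}$ in absolute value.

To count the remaining tuples, fix the positions of $\rho$ affinely independent points and the affine coefficients that express the others. The coefficients are ratios of bounded integer minors, so there are $O(1)$ choices.

Some point of the tuple differs from all $\rho$ basis points. Its coefficients sum to one and do not form a unit vector, so one of them is not a nonnegative integer. On no item can the corresponding basis point have response 1 while the other basis points have response 0. The number of choices for the basis points is therefore at most
$$
\prod_j\{(l_j+1)^\rho-1\}\le N^\rho\{1-(L+1)^{-2q}\}^J.
$$
Each moment difference is consequently $O(\nu^{2q}\{1-(L+1)^{-2q}\}^J)=o(1)$. The binomial expansion gives $E\,\mathrm{tr}(\Gamma-I)^{2q}=o(1)$, as required. ∎

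## D Appendix: Proof of Theorem 4

Under $Q_{z,S,v}$ the items are independent. An unaffected pure item satisfies $E\widehat z_k=z_k$. Thus $Ew_x=0$ unless $x$ agrees with $z$ on every domain whose pure item is unaffected; call such an $x$ *compatible*. Also $\sum_xw_x=1$.

It follows that $\sum_xw_xh_x$ has mean $g(z)$, provided each $h_x$ uses only the last $J-K$ items and
$$
Eh_x=g(z)\quad\text{for every compatible }x. \tag{D.1}
$$

**(a)** Fix $x$, and let $\psi_{k,x}=\prod_{j\in\mathcal N_k}\xi_{jk}(x)$. In state $x^{k'}$, with none of the last $J-K$ items affected, its mean is zero unless $\mathcal N_k\subseteq\mathcal N_{k'}$. The mean is one when $k=k'$.

Ordering the sets by size makes this matrix of means unit triangular. Hence some linear combination $\psi_x$ of the $\psi_{k,x}$ has mean $g(x^{k'})-g(x)$ in every state $x^{k'}$. Put $h_x=g(x)+\psi_x$.

If $x=z$, each $\psi_{k,x}$ has an unaffected factor of mean zero, so (D.1) holds. Any other compatible $x$ arises from an affected pure item $k'$. Then $z=x^{k'}$ and no other item is affected, so (D.1) holds by the choice of $\psi_x$.

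Finally, $J-K$ items have $2^{J-K}-(J-K)-1$ subsets of size at least two. This number is at least $K$ exactly when $2^{J-K}\ge J+1$.

**(b)** Suppose $t$ of the first $K$ items are affected. For a compatible $x$, the set $T=\{k:x_k\ne z_k\}$ has at most $t$ elements.

Fix $k$. If $j\in\mathcal N_k$ is unaffected and lies in no $\mathcal N_{k'}$ with $k'\in T\setminus\{k\}$, then $E\xi_{jk}(x)=I(k\in T)$. At most $(r-t)+\lambda t\le\lambda r$ members of $\mathcal N_k$ are excluded.

By independence, the mean of the majority polynomial is its value at the means of its arguments. At least $\lambda r+1$ of these equal $I(k\in T)$, so the value is $I(k\in T)$ whatever the others are. The $k$th bracket in (5) therefore has mean $z_k$, which proves (D.1).

**(c)** We use the set system of Kautz and Singleton (1964). Put $s=2\lambda r+1$, and choose a prime $q\ge\max(s,K^{1/(\lambda+1)})$ with $q=O(K^{1/(\lambda+1)})$. Index $sq$ additional items by $\{1,\dots,s\}\times\mathbb F_q$.

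Assign the domains distinct polynomials over $\mathbb F_q$ of degree at most $\lambda$, and let $\mathcal N_k$ be the graph of the $k$th polynomial. Two graphs meet in at most $\lambda$ points. Give the additional items intercept zero, and set their nonzero loadings to $1/K$.

Fix $k$ and the value of $x_k$. Put $u_j=\exp(\sum_i\omega_{ji}x_i)$ and $\kappa=e^{(1-2x_k)/K}$. Direct calculation gives
$$
\xi_{jk}(x)=\frac{\kappa+u_j^{-1}}{\kappa-1}\quad\text{if }y_j=1,\qquad
\xi_{jk}(x)=-\frac{1+\kappa u_j}{\kappa-1}\quad\text{if }y_j=0.
$$
Since $|\kappa-1|\ge1/(2K)$, the $k$th bracket in (5) is a sum of at most $2^s$ terms of the form $\beta\exp(\sum_{i\ne k}t_ix_i)$, with $|\beta|=O(K^s)$ and $|t_i|\le s/K$.

Summing such a term against $w_x$ over the other coordinates gives
$$
\beta\,\widehat z_k^{\,x_k}(1-\widehat z_k)^{1-x_k}\prod_{i\ne k}\{1+(e^{t_i}-1)\widehat z_i\}.
$$
The $\widehat z_i$ are bounded, so this expression is $O(K^s)$ and takes $O(K)$ operations to evaluate. Summing over the terms, $x_k$ and $k$ proves both bounds. ∎

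## E Appendix: Proof of Theorem 5

Condition on $\widehat\theta$. For $|S|\le t$, expand $Q_{z,S,v}$ by writing $P_j=\widehat P_j+(P_j-\widehat P_j)$ for each $j\notin S$. Index the terms by the set $T$ on which the difference is used.

The term $T=\emptyset$ gives $\widehat h$ the mean $g(z)$. If $1\le|T|\le r-t$, the term is a linear combination of the distributions $\widehat Q_{z,S\cup T,v'}$ whose coefficients sum to zero. By (2), it contributes nothing. Bounding the remaining terms in $\ell_1$ gives
$$
|\langle\widehat h,Q_{z,S,v}\rangle-g(z)|\le\|\widehat h\|_\infty\sum_{i>r-t}\binom Ji\Big(\frac\Delta J\Big)^i\le2\|\widehat h\|_\infty\Delta^{r-t+1}. \tag{E.1}
$$

Let $\widehat{\mathcal V}(d)$ be the objective in (4). By randomization and (C.$t$), the right side of (E.1) bounds $|E\widehat{\mathcal V}(d)-\mathcal V(d)|$ for every $d$.

The summands in (4) are bounded by $\|\widehat h\|_\infty/\pi_0$ and are indexed by a class of VC dimension at most $V$. The maximal inequality for such classes (Kitagawa and Tetenov, 2018, Lemmas A.1 and A.4) gives
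$$
E\sup_{d\in\mathcal D}|\widehat{\mathcal V}(d)-E\widehat{\mathcal V}(d)|\le C'\,\frac{\|\widehat h\|_\infty}{\pi_0}\sqrt{\frac Vn},
$$
with $C'$ universal. The regret of an empirical maximizer is at most $2\sup_d|\widehat{\mathcal V}(d)-\mathcal V(d)|$. Combining the two bounds proves the theorem. ∎
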